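# Globally Optimal Hard-label Attack: An Average-case Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. attack a classifier through its labels by minimizing $g(\theta)$, the distance from the input to the decision boundary in direction $\theta$. Their method relies on the continuity of $g$, and their guarantee is a stationary point. We ask whether continuity is enough to find the *global* minimum. On a connected decision region, $g$ is continuous for almost every input exactly when the region is convex. For convex regions, global minimization is known to need exponentially many queries in the worst case. We show that the hard inputs are rare. For every convex body in $\mathbb R^d$ and a uniformly random input in it, our attack finds a perturbation within a factor $1+\epsilon$ of the minimum, with probability $1-\delta$, using $d\,\delta^{-1/2}\,\mathrm{polylog}(d/\epsilon\delta)$ label queries. Nothing is assumed about smoothness, curvature, conditioning or the number of facets. Neither the exponent of $d$ nor that of $\delta$ can be improved. The result extends to slowly varying log-concave densities and to Gaussian inputs in convex cones.

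## 1 Introduction

The robustness of a classifier at an input is commonly measured by the smallest perturbation that changes the prediction. When only predicted labels are available, this quantity is estimated by a hard-label attack [1–4]. An attack that stops at a poor local solution makes the model look safer than it is.

Cheng et al. [1] turned the hard-label attack into the minimization of a real-valued function $g(\theta)$, the distance to the boundary along a ray. They argue that $g$ is usually continuous, and they bound the time to reach a stationary point when $g$ is smooth. This leaves the quality of the solution open. Even when the decision region is a cube, $g$ has $2d$ local minima.

In this paper, we ask what follows from their continuity premise alone. If it holds at almost every input, the decision region is convex (Proposition 1). This seems to be of little use, since finding the nearest boundary point of a convex body from inside takes exponentially many queries [9, 10]. However, those lower bounds place the input at a special point of the body. We prove that in *every* convex body, most inputs can be attacked optimally with nearly linearly many queries. Up to logarithms, this is the cost of attacking a single hyperplane.

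The proof has two parts. First, we define a partition function that measures how many directions compete with the best one. It is at most 2 for a halfspace, and we show that it is bounded for a typical input of any convex region, independently of the dimension and the temperature (Theorem 2). Second, we give a particle method that finds the global minimum at a cost nearly linear in this quantity (Theorem 3).

## 2 Background and Related work

### 2.1 Problem Setting

Let $f:\mathbb R^d\to\{1,\dots,K\}$ be a classifier, $x_0$ an input with label $y_0$, and $P=\{x:f(x)=y_0\}\ne\mathbb R^d$ its decision region. We take $P$ to be open, so ties count as misclassified. Any point of $\mathbb R^d$ may be queried, and all norms are Euclidean. The untargeted objective of [1] and its minimum are
$$g(\theta)=\inf\Big\{\lambda>0:\ x_0+\lambda\frac{\theta}{\|\theta\|}\notin P\Big\}\in(0,\infty],\qquad \rho(x_0)=\min_\theta g(\theta)=\operatorname{dist}(x_0,P^c).$$
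We call $x\notin P$ *$\epsilon$-optimal* if $\|x-x_0\|\le(1+\epsilon)\rho(x_0)$.

**Proposition 1.** *If $P$ is connected, then $g$ is continuous for almost every $x_0\in P$ if and only if $P$ is convex.*

From now on $P$ is convex. The input is drawn from a distribution $\mu$ on $P$. Define the typical distortion $\bar\rho$ by $\mu(\rho>\bar\rho)=1/e$. For $\kappa\ge0$, we call $\mu$ **$\kappa$-regular** in either of two cases.

- **(a)** It has a density $p$ such that $\log p$ is concave and $L$-Lipschitz on $P$, with $L\bar\rho\le\kappa$.
- **(b)** $P$ is a cone with apex at the origin, and $\mu$ is $N(0,I)$ conditioned on $P$. Here we put $L=0$.

In case (a), a perturbation of typical adversarial size changes the density by a factor of at most $e^\kappa$. The uniform distribution on any convex body is $0$-regular, and so is case (b). The attacker knows $\kappa$, but neither $P$ nor $\mu$.

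### 2.2 Previous work on hard-label attack

The Boundary attack [2] walks randomly along the boundary. Opt-attack [1], Sign-OPT [3] and HopSkipJump [4] have stationarity guarantees under smoothness assumptions. Recent work speeds up ray search with priors and acceleration [5, 6]. Global guarantees are known for binary linear classifiers [7] and under curvature bounds [8].

Closest to us, Nelson et al. [9] study classifiers with one convex class. They give polynomial algorithms when the adversarial class is convex, and for $\ell_1$ cost when $P$ is convex. For Euclidean cost and convex $P$, they prove an exponential lower bound. To our knowledge, no polynomial bound for random inputs was known in this case.

Random inputs have been studied from other angles. Computational concentration of measure [11] gives attacks that match an isoperimetric bound, which may be far above the minimum for the given input. Adversarial distance has been compared with robustness to noise, using curvature bounds [12] or isoperimetry [13]. In convex geometry, the stationary points of $g$ are the normals through $x_0$. Their average number is a classical subject, and it equals $3^d-1$ for a cube [14].

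### 2.3 Difficulty of global minimization

Remove a small cap from a ball and place $x_0$ at the center. Almost every ray misses the cap, so its location cannot be found quickly. Brieden et al. [10] show that even the inradius of a convex body cannot be approximated within $o(\sqrt{d/\log d})$ in randomized oracle-polynomial time.

An average-case theorem must show that a body cannot hide caps from most of its points. To obtain a cost polylogarithmic in $1/\epsilon$, it must do so at every angular scale, with no regularity of the boundary.

## 3 Algorithms

### 3.1 A Gauge-based Re-formulation

Let $h(\theta)=\|\theta\|/g(\theta)$ and $h(0)=0$. This is the gauge of $P-x_0$. It is convex, positively homogeneous and $1/\rho$-Lipschitz, and for $a>0$,
$$h(\theta)<a\iff x_0+\theta/a\in P.\tag{1}$$
Fix a unit minimizer $\theta^*$ of $g$ and let $w^*=\theta^*/\rho$. The supporting hyperplane at $x_0+\rho\theta^*$ is orthogonal to $\theta^*$, so
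$$h(\theta)\ge\langle w^*,\theta\rangle\quad\text{for all }\theta.\tag{2}$$
For $s\ge0$ and $u\sim N(0,I)$, define
$$Z_s(x_0)=\frac{E\,e^{\sqrt s\,h(u)}}{E\,e^{\sqrt s\langle w^*,u\rangle}}=e^{-s/(2\rho^2)}\,E\,e^{\sqrt s\,h(u)}.$$
By (2), the probability measure proportional to $e^{h}\,dN(0,sI)$ contains $N(sw^*,sI)$ as a mixture component of weight $1/Z_s$. For large $s$, samples from that component point almost exactly along $\theta^*$. We will increase $s$ gradually while keeping enough samples to retain it.

**Fix the scale.** Find the largest integer power $t$ of 2 such that all $2d$ points $x_0\pm te_j$ lie in $P$. Convexity gives $t/\sqrt d\le\rho\le2t$. This takes $O(d\log(2d)+d|\log\rho|)$ queries, a one-time cost that depends on the unit of length and that we omit below. The algorithm then uses $t/\sqrt d$ as its unit, so that $1\le\rho\le2\sqrt d$.

**Compute $h$ and its gradient.** Bisection on $[0,\|\theta\|]$ using (1) gives a deterministic value $\tilde h(\theta)\in[h(\theta),h(\theta)+\xi]$, with $\tilde h(0)=0$. It takes at most $1+\log_2(1+\|\theta\|/\xi)$ label queries. We call this one *evaluation*. Put $\tilde w(0)=0$, and otherwise
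$$\tilde w(\theta)_j=\frac{\tilde h(\theta+\beta e_j)-\tilde h(\theta)}{\beta}.$$

### 3.2 Zeroth Order Optimization with Selection

Given $\epsilon\in(0,1)$ and a population size $n\ge100$, set
$$\gamma=\frac1{32\log n},\qquad s_0=0,\qquad s_k=(1+\gamma)^{k-1}\ \ (k\ge1),\qquad \eta_k=s_{k+1}-s_k.$$
Let $T$ be the first index with $s_T\ge10^5d^2/\epsilon^2$, so $T=O(\log n\cdot\log(2d/\epsilon))$. Let $\beta=1/(400\,dT\sqrt{s_T})$ and $\xi=\beta^2$.

**Algorithm 1: Ray search with selection**

1. Set $\theta_0^i=0$ and $a_0^i=1$ for $i=1,\dots,n$.
2. For $k=0,\dots,T-1$, let $\bar a_k=\frac1n\sum_ja_k^j$. Independently for each $i$:
   - Choose a parent $\theta=\theta_k^j$ with probability proportional to $a_k^j$.
   - Draw $u\sim N(0,I)$. Set $w=\tilde w(\theta)$, $\Delta=\eta_kw+\sqrt{\eta_k}\,u$ and $\theta_{k+1}^i=\theta+\Delta$.
   - Set $a_{k+1}^i=\bar a_k\exp\big(\tilde h(\theta+\Delta)-\tilde h(\theta)-\langle w,\Delta\rangle+\tfrac{\eta_k}2\|w\|^2\big)$.
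3. Among the points $x_0+\theta_T^i/(\tilde h(\theta_T^i)-\xi)$ with positive denominator, return the closest to $x_0$. Report failure if there is none.

By (1), any returned point is adversarial. A step along $\nabla h$ turns $\theta$ downhill for $g$ and also lengthens it, which reduces the angular effect of later noise.

The weighting and resampling form a standard Feynman–Kac particle scheme [17], related to "go with the winners" [18]. Differencing a convex function at a random point follows [19]. The process $sw^*+B_s$ in our analysis, with $B$ a Brownian motion, is familiar from stochastic localization [20].

### 3.3 Theoretical Analysis

Throughout, $C$ and $C_1$ denote absolute constants, and $C$ may change from line to line.

**Theorem 1.** *Let $P$ be convex and let $x_0$ be drawn from a $\kappa$-regular distribution. For $\epsilon,\delta\in(0,1)$, put $\ell=(1+\kappa)\log\frac{8d}{\epsilon\delta}$. Run Algorithm 1 independently $\lceil\log_2(2/\delta)\rceil$ times with $n=\lceil C_1\ell^3(4/\delta)^{1/2+\kappa}\rceil$. With probability at least $1-\delta$ over $x_0$ and the runs, the best output is $\epsilon$-optimal. The total number of evaluations is*
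$$O\big(d\,\ell^6\,(4/\delta)^{1/2+\kappa}\big),$$
*and for every input each evaluation takes $O(\ell)$ label queries in expectation.*

Suppose $\kappa\le1/4$, and run the attack with $\delta=2^{-j}$ for $j=1,2,\dots$. The probability that no $\epsilon$-optimal point has appeared before stage $j$ is at most $2^{1-j}$. Summing the costs shows that one appears after $O(d\log^7(8d/\epsilon))$ label queries on average.

Theorem 1 combines the next two results. The first concerns only the landscape of $g$.

**Theorem 2.** *In cases (a) and (b), for all $s\ge0$ and $R>0$,*
$$E_{x_0\sim\mu}\big[Z_s^2\,\mathbf 1\{\rho\le R\}\big]\le C\,e^{2LR}\,R/\bar\rho.$$

The bound depends on neither $d$ nor $s$. Varadhan's formula [16] says that the nearest boundary point determines the exponential rate of an early Brownian exit. Theorem 2 rests on controlling the prefactor as well, on average over the starting point. For this we use Agmon's method of exponential weights [15].

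The second result holds for each fixed input.

**Theorem 3.** *In the algorithm's units, let $A(x_0)=\sum_{k=0}^{T-1}(Z_{s_k}+Z_{s_k/4})$. If $A(x_0)\le n/100$, then Algorithm 1 returns an $\epsilon$-optimal point with probability at least $1/2$.*

All proofs are in the appendix.

## 4 Lower bounds

The following bounds apply to randomized attacks that make at most $q$ queries, even if a query may return an exact value of $g$.

**Theorem 4.**

1. *An attack that finds a $1$-optimal point with probability at least $1/2$, for a uniform input in every convex body, needs $q+1>d/20$.*
2. *Let $d\ge4$, $\epsilon=2^{-d}$ and $\delta=2^{-d^2-1}$. An attack that finds an $\epsilon$-optimal point with probability at least $1-\delta$, for a uniform input in every convex body, needs $q+1\ge2^{(d-1)(d-3)/2-1}=\delta^{-1/2+o(1)}$.*
3. *Let $d\ge2$ and $\kappa=64d$. An attack that finds a $\frac1{32}$-optimal point with probability at least $3/4$, for every $\kappa$-regular instance, needs $q+1\ge2^{d-2}$.*

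In part 2, both $d$ and $1/\epsilon$ are $\delta^{-o(1)}$. So the exponent $1/2$ in Theorem 1 cannot be lowered, even at the price of any polynomial in $d/\epsilon$. Part 3 shows that exponential dependence on $\kappa$ is necessary. The bounds treat $d$ and $\delta$ separately, and we do not know whether the product $d\,\delta^{-1/2}$ can be replaced by a sum.

## 5 Conclusion

When the ray objective is continuous throughout a decision region and the inputs are regular, its global minimum can typically be found about as cheaply as for a linear model. The known exponential lower bounds come from exceptional inputs.

Our results are theoretical, and the attack does not certify its output. Proposition 1 also shows that the continuity premise is strong: the regions of neural networks and boosted trees are generally not convex, and Theorem 1 does not cover those regions. It also does not cover Gaussian inputs in arbitrary convex regions with a small $\kappa$.

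## 6 Appendix

We write $B_t$ for standard Brownian motion in $\mathbb R^d$, and $E[X;S]$ for $E[X\mathbf 1_S]$.

### 6.1 Proof of Proposition 1

If $P$ is convex, then on the unit sphere $1/g$ is the restriction of a finite convex function, and so is continuous.

Conversely, suppose $g$ is continuous for the input $x$. The set $V=\{x+\lambda\theta:\|\theta\|=1,\ 0\le\lambda<g(\theta)\}$ is an open subset of $P$. If $x+\lambda\theta\in P$ is a limit of points of $V$, then $\lambda\le g(\theta)$. Equality is impossible because $x+g(\theta)\theta\notin P$. Thus $V$ is also closed in $P$, so $V=P$, and $P$ is star-shaped about $x$.

Suppose this holds for a dense set of $x$. Given $y,z\in P$ and $0<\alpha<1$, choose such an $x$ so close to $y$ that $z'=z+\frac{1-\alpha}{\alpha}(y-x)$ lies in $P$. Then $(1-\alpha)y+\alpha z=(1-\alpha)x+\alpha z'\in P$. ∎

### 6.2 Proof of Theorem 2

The function $\rho$ is concave on $P$. It satisfies $\|\nabla\rho\|=1$ almost everywhere, so its law has no atoms. Marginals of log-concave functions are log-concave [21], hence $r\mapsto-\log\mu(\rho>r)$ is convex. This function equals $0$ at $0$ and $1$ at $\bar\rho$. Therefore
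$$\mu(\rho\le r)\le r/\bar\rho\quad(r>0),\qquad\mu(\rho>r)\le e^{-r/\bar\rho}\quad(r\ge\bar\rho).\tag{3}$$
This is our only use of log-concavity.

Let $\tau$ be the exit time of $x+B_t$ from $P$, and put $U_\lambda(x)=E\,e^{-\lambda^2\tau/2}$.

**Lemma 1.** *For $\lambda>L$ and $r\ge1/\lambda$,*
$$E_\mu[U_\lambda^2;\ \rho>r]\le\frac{12e^2}{\lambda\bar\rho}\,e^{-(2\lambda-L)r}.$$

*Proof.* Write $d\mu=p\,\varphi\,dx$ on $P$. In case (a), take $\varphi=1$ and $U=U_\lambda$.

In case (b), take $\varphi=e^{-\|x\|^2/2}$ and $p$ constant. Since $P$ is a cone, the Ornstein–Uhlenbeck process $e^{-t/2}(x+B_{e^t-1})$ exits $P$ at time $\tau'=\log(1+\tau)\le\tau$. Take $U=E\,e^{-\lambda^2\tau'/2}$.

In both cases $U_\lambda\le U\le1$, and $U$ is a smooth solution of $\operatorname{div}(\varphi\nabla U)=\lambda^2\varphi U$ inside $P$. For Lipschitz $\chi$ with compact support in $P$, integration by parts gives
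$$\lambda^2\!\int\chi^2U^2\varphi=-\int\big(2\chi U\langle\nabla\chi,\nabla U\rangle+\chi^2\|\nabla U\|^2\big)\varphi\le\int\|\nabla\chi\|^2U^2\varphi.\tag{4}$$
Apply this to $\chi=\psi(\rho)\sqrt p$, where
$$\psi(t)=\min\{1,(2\lambda t-1)_+\}\;e^{(\lambda-L/2)\min(t,r)}.$$
This $\chi$ vanishes near $\partial P$. If $P$ is unbounded, first multiply by $\min\{1,(2-\|x\|/N)_+\}$ and let $N\to\infty$. The limit is justified because $\psi$ and $\psi'$ are bounded and $\mu$ is finite.

We have $\|\nabla\chi\|\le(|\psi'|+L\psi/2)\sqrt p$, which gives
$$\|\nabla\chi\|\le\begin{cases}3e\lambda\sqrt p,&\rho<1/\lambda,\\ \lambda\chi,&1/\lambda<\rho<r,\\ \lambda\chi/2,&\rho>r.\end{cases}$$
The middle range is absorbed by the left side of (4). What remains implies
$$\tfrac34\lambda^2e^{(2\lambda-L)r}E_\mu[U^2;\rho>r]\le9e^2\lambda^2\mu(\rho\le1/\lambda).$$
Now apply (3). ∎

**From $h$ to exit times.** By (1), for $a>0$,
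$$\Pr(h(u)\ge a)=\Pr(x_0+B_{1/a^2}\notin P)\le\Pr(\tau^{-1/2}\ge a).$$
Hence $E\,e^{\sqrt s\,h(u)}\le E\,e^{\sqrt{s/\tau}}$. Expand the exponential and use
$$t^{-k/2}=\frac{2^{1-k/2}}{\Gamma(k/2)}\int_0^\infty\lambda^{k-1}e^{-\lambda^2t/2}\,d\lambda\qquad(k\ge1).$$
This gives a positive measure $\nu$ on $[0,\infty)$, depending only on $s$, with $e^{\sqrt{s/t}}=\int e^{-\lambda^2t/2}\,\nu(d\lambda)$ for all $t>0$. Therefore
$$E\,e^{\sqrt s\,h(u)}\le\int U_\lambda(x_0)\,\nu(d\lambda).\tag{5}$$

The hitting time of a hyperplane at distance $r$ has the law of $r^2/G^2$ with $G\sim N(0,1)$, and the corresponding value of $U_\lambda$ is $e^{-\lambda r}$. So
$$F(r):=\int e^{-\lambda r}\,\nu(d\lambda)=E\,e^{\sqrt s|G|/r}\le2e^{s/(2r^2)}.\tag{6}$$
Put $\omega(r,\lambda)=e^{-\lambda r}/F(r)$ and $V_\lambda=e^{\lambda\rho}U_\lambda$. For each $r>0$, the measure $\omega(r,\lambda)\nu(d\lambda)$ has mass one. By (5), (6) and Jensen's inequality,
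$$Z_s^2\le4\int V_\lambda^2\,\omega(\rho,\lambda)\,\nu(d\lambda).\tag{7}$$

**Averaging over the input.** On $\{\rho\le R\}$, if $\lambda\le L$ or $\lambda\rho\le2$, then $V_\lambda^2\le e^{4+2LR}$. By (3), this part of (7) contributes at most $Ce^{2LR}R/\bar\rho$.

For the remaining part, fix $\lambda>\max(L,2/R)$. Since $F$ is decreasing,
$$\omega(\rho,\lambda)\le e\lambda\int_\rho^{\rho+1/\lambda}\omega(r,\lambda)\,dr.$$
For $2/\lambda<r\le R+1/\lambda$, Lemma 1 gives
$$E_\mu\big[V_\lambda^2;\ r-\tfrac1\lambda<\rho\le r\big]\le e^{2\lambda r}E_\mu\big[U_\lambda^2;\ \rho>r-\tfrac1\lambda\big]\le\frac{12e^4e^{LR}}{\lambda\bar\rho}.$$
Combining these two bounds by Fubini's theorem,
$$E_\mu\big[V_\lambda^2\,\omega(\rho,\lambda);\ 2/\lambda<\rho\le R\big]\le\frac{12e^5e^{LR}}{\bar\rho}\int_0^{2R}\omega(r,\lambda)\,dr.$$
Integration against $\nu$ gives at most $24e^5e^{LR}R/\bar\rho$. ∎

### 6.3 Proof of Theorem 3

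Fix $x_0$ and use the algorithm's units. Let $Y_k=s_kw^*+B_{s_k}$. Define the good sets
$$\mathcal G_k=\{y:\eta_k\|\tilde w(y)-w^*\|^2\le1\}\quad(k<T),\qquad \mathcal G_T=\Big\{y\ne0:\tilde h(y)-\xi\ge\frac{\|y\|}{(1+\epsilon)\rho}\Big\}.$$
The algorithm succeeds if some final particle lies in $\mathcal G_T$.

**Lemma 2.** *If $A(x_0)\le n/100$, then $\Pr(Y_k\in\mathcal G_k\text{ for all }k\le T)\ge0.97$.*

*Proof.* We have $Y_0=0\in\mathcal G_0$, because $\eta_0=1$ and $\|w^*\|\le1$. We bound three kinds of failure.

*The gradient.* Let $1\le k<T$ and $s=s_k$, and write $Y=Y_k=sw^*+\sqrt s\,u$. The gradient $w=\nabla h(Y)$ exists almost surely. It satisfies $\|w\|\le\|w^*\|$ and $h\ge\langle w,\cdot\rangle$. By (2), it also satisfies $\langle w,Y\rangle=h(Y)\ge\langle w^*,Y\rangle$. Put
$$Y'=\tfrac12Y-\tfrac s4w^*=\tfrac s4w^*+\sqrt{s/4}\,u.$$
Then
$$h(Y')-\langle w^*,Y'\rangle\ge\langle w-w^*,Y'\rangle\ge\tfrac s4\langle w^*-w,w^*\rangle\ge\tfrac s8\|w-w^*\|^2.$$
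A Gaussian change of measure shows that $E\,e^{h(Y')-\langle w^*,Y'\rangle}=Z_{s/4}$. Since $\eta_k=\gamma s$, Markov's inequality gives
$$\Pr\big(\sqrt{\eta_k}\,\|w-w^*\|>\tfrac12\big)\le Z_{s/4}\,e^{-1/(32\gamma)}=Z_{s/4}/n.$$
These probabilities sum to at most $0.01$.

*The finite differences.* By convexity,
$$0\le\frac{h(Y+\beta e_j)-h(Y)}\beta-\partial_jh(Y)\le\partial_jh(Y+\beta e_j)-\partial_jh(Y).$$
Since $s\ge1$, the densities of $Y$ and $Y+\beta e_j$ differ by at most $\beta$ in $L^1$. Also $|\partial_jh|\le1$, so the right side has mean at most $\beta$. Replacing $h$ by $\tilde h$ changes the quotient by at most $\xi/\beta=\beta$. Thus $E\|\tilde w(Y)-w\|\le2d\beta$, and
$$\Pr\big(\sqrt{\eta_k}\,\|\tilde w(Y)-w\|>\tfrac12\big)\le4d\beta\sqrt{s_T}=\frac1{100T}.$$
These probabilities also sum to at most $0.01$.

*The last step.* Write $Y_T=\frac{s_T}\rho(\theta^*+z)$. Then $E\|z\|^2=\rho^2d/s_T\le4\cdot10^{-5}\epsilon^2$, so $\|z\|\le\epsilon/8$ with probability at least $0.99$. In that event $\|Y_T\|\ge1$, and (2) gives $h(Y_T)\ge(1-\epsilon/4)\|Y_T\|/\rho$. Since $\xi\le\epsilon/(4\rho)$ and $1-\epsilon/2\ge1/(1+\epsilon)$, we get $Y_T\in\mathcal G_T$. ∎

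**First moments.** The factor $e^{-\langle w,\Delta\rangle+\eta_k\|w\|^2/2}$ in the weights is the density of $N(0,\eta_kI)$ with respect to $N(\eta_kw,\eta_kI)$. By induction on $k$, every nonnegative function $\Phi$ of a particle's ancestral path therefore satisfies
$$E\Big[\frac1n\sum_ia_k^i\,\Phi(\text{path of }\theta_k^i)\Big]=E\big[e^{\tilde h(B_{s_k})}\Phi(B_{s_0},\dots,B_{s_k})\big].\tag{8}$$

For the analysis only, give each particle the mark
$$m_k^i=e^{\langle w^*,\theta_k^i\rangle-\tilde h(\theta_k^i)}\;\mathbf 1\{\text{its path is in }\mathcal G_j\text{ at every step }j\le k\}.$$
By (2), $0\le m_k^i\le1$. With $c_k=e^{-s_k/(2\rho^2)}$, define the total mass and the marked mass
$$W_k=c_k\bar a_k,\qquad M_k=\frac{c_k}n\sum_ia_k^im_k^i.$$
Then $M_0=1$. By (8), a Gaussian change of measure and Lemma 2,
$$EW_k\le e^\xi Z_{s_k},\qquad EM_T=\Pr(Y_k\in\mathcal G_k\text{ for all }k)\ge0.97.\tag{9}$$
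If $M_T>0$, some final particle lies in $\mathcal G_T$. It remains to bound $\Pr(M_T=0)$.

**Survival of the marked mass.** Write $E_k$ for expectation given the history up to step $k$. We have $M_{k+1}=\frac1n\sum_iX_i$, where the variables $X_i=c_{k+1}a_{k+1}^im_{k+1}^i$ are conditionally i.i.d. Substituting the update rule gives
$$0\le X_i\le W_k\,m\,\exp\Big(\sqrt{\eta_k}\langle w^*-w,u\rangle-\frac{\eta_k}2\|w^*-w\|^2\Big),$$
where $m$ and $w$ are the mark and drift of the parent. Given the parent, the exponential has mean $1$ and second moment $e^{\eta_k\|w^*-w\|^2}$, which is at most $e$ whenever $m>0$. The parent's mark has mean $M_k/W_k$. Hence
$$D_k:=M_k-E_kX_i\ge0,\qquad E_kX_i^2\le e\,W_kM_k.$$

Put $b=eW_k/(2n)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$E_k\,e^{-M_{k+1}}=\big(E_k\,e^{-X_1/n}\big)^n\le\min\{1,\ e^{-(1-b)M_k+D_k}\}\le e^{-M_k}+D_k+2b.$$
The last inequality is trivial if $b\ge1/2$. If $b<1/2$, it holds because $\min\{1,e^x\}$ is $1$-Lipschitz and $e^{-(1-b)M}-e^{-M}\le bMe^{-M/2}\le b$.

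Take expectations and sum over $k$. Since $\sum_kED_k=1-EM_T$, (9) gives
$$\Pr(M_T=0)\le E\,e^{-M_T}\le e^{-1}+0.03+\frac{e^{1+\xi}A(x_0)}n<\frac12.\qquad∎$$

### 6.4 Proof of Theorem 1

We return to the original units. Let $R=\bar\rho\log(4/\delta)$. Then $e^{LR}\le(4/\delta)^\kappa$, and $\mu(\rho>R)\le\delta/4$ by (3).

The algorithm's $Z_s$ is $Z_{st^2/d}$ in these units, where $t$ depends on $x_0$. The event $\{t=2^j,\ \rho\le R\}$ is empty unless $2^j\le\sqrt dR$, and on it $\rho\le\min(2^{j+1},R)$. Applying Theorem 2 separately for each integer $j$,
$$E_\mu[Z_{st^2/d}^2;\ \rho\le R]\le\frac{Ce^{2LR}}{\bar\rho}\sum_{2^j\le\sqrt dR}\min(2^{j+1},R)\le C\ell^2(4/\delta)^{2\kappa}.$$
The inequalities of Minkowski and Markov now give
$$\mu(A>n/100,\ \rho\le R)\le\big(CT\ell\,(4/\delta)^\kappa/n\big)^2.$$
Since $T\le C\ell\log n\le C\ell^2\log C_1$, this is at most $\delta/4$ when $C_1$ is large enough. So Theorem 3 applies outside a set of inputs of measure $\delta/2$. Where it applies, all the runs fail with probability at most $\delta/2$.

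Each of the $O(\ell)$ runs makes at most $(d+2)nT$ evaluations, which gives the stated total. Since $\|\tilde w\|\le2\sqrt d$, every evaluated vector has norm at most $1+2\sqrt d\,s_T+\sqrt{s_T}\sum\|u\|$, where the sum is over the $nT$ Gaussian draws of the run. The mean of this bound is polynomial in $d$, $n$ and $1/\epsilon$, and so is $1/\xi$. By Jensen's inequality, each bisection takes $O(\ell)$ queries in expectation. ∎

### 6.5 Proof of Theorem 4

We use binary classifiers indexed by a uniformly random unit vector $v$. It suffices to bound the success probability on average over $v$. A value of $g$ determines all labels on its ray, so we treat every query as a ray. We count the ray through the output as number $q+1$.

**Part 1.** Suppose $q+1\le d/20$, and let $P=\{x:|\langle v,x\rangle|<1,\ \|x\|<D\}$. For large $D$, we have $10\le\|x_0\|\le D-10$ with probability at least $0.99$. In that event the squared component of $v$ along $x_0$ is at most $0.01$, and a successful unit direction $\theta$ must satisfy $\langle v,\theta\rangle^2\ge1/4$.

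Reveal $\langle v,x_0\rangle$, and reveal $\langle v,\theta\rangle$ for each ray. These values determine all answers. At each stage, the component of $v$ orthogonal to the revealed vectors has a uniformly random direction. So each new Gram–Schmidt vector $e$ has $E\langle v,e\rangle^2\le1/(d-q-1)$, and the sum over the rays has mean at most $1/19$. By Markov's inequality, the success probability is at most $0.01+(1/19)/0.24<1/2$.

**Part 2.** We use the hidden cap of Section 2.3 (cf. [9, 10]) and account for the volume of inputs from which it is hidden. For $\epsilon<1/8$, let
$$P=\{x:\|x\|<1,\ \langle v,x\rangle<1-4\epsilon\}.$$
Condition on the event $S=\{\|x_0\|\le\epsilon\}$. Then $x_0$ is independent of $v$, and $\rho\le1-3\epsilon$. The unit sphere is at distance at least $1-\epsilon>(1+\epsilon)\rho$. A successful ray must therefore meet the sphere in the cap $\{\langle v,x\rangle\ge1-4\epsilon\}$.

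A cap of angular radius $\phi\le\pi/2$ has normalized measure at most $\sin^{d-1}\phi$. For this cap, that is at most $(8\epsilon)^{(d-1)/2}$.

Run the attack against the uncut ball. Its rays are then independent of $v$. If none meets the cap, the run against $P$ is identical and fails. Hence
$$q+1<\tfrac12(8\epsilon)^{-(d-1)/2}\quad\Longrightarrow\quad\Pr(\text{failure})>\tfrac12\,\mu(S).\tag{10}$$
For uniform inputs $\mu(S)\ge\epsilon^d$. Taking $\epsilon=2^{-d}$ proves the claim.

**Part 3.** Use the same body with $\epsilon=1/32$ and density proportional to $e^{-64d\|x\|}$. This distribution is $64d$-regular because $\bar\rho\le1$. In each direction, $\|x_0\|$ is a Gamma variable truncated from above, so $E\|x_0\|\le1/64$ and $\mu(S)\ge1/2$. Given $S$, the input is again independent of $v$, and (10) gives the claim. ∎
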